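\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Proc}{\mathcal{P}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ploss}{\mathcal{L}_n^{\mathcal{A},r}}
\newcommand{\gap}{\mathrm{gap}_n^{\mathcal{A},r}}
\newcommand{\SBPA}{\texttt{SBPA}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{No Free Lunch for data pruning:\\ a short proof for score-based algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many data pruning algorithms rank the training examples by a score and keep the best-ranked fraction. The No-Free-Lunch theorem of \citet{ayed} states that, if two examples have no optimal parameter in common, each such algorithm has a non-vanishing excess risk on some distribution when the fraction kept is small. Its proof identifies the limiting law of the pruned data and follows the sets of minimizers through several compactness arguments. In this work, we prove the theorem in half a page, using a comparison of two medians, the law of large numbers for coin tosses, and an elementary inequality between minimum values. The proof gives an explicit gap, uses one distribution for all small fractions, and does not need the score to be continuous. A short additional argument shows that the fraction kept need not be small.
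\end{abstract}

\section{Introduction}\label{sec:intro}

Data pruning lowers the cost of training by replacing a dataset with one of its subsets. A popular way to choose the subset is to give every example a score, such as a gradient norm \citep{paul} or a measure of uncertainty \citep{coleman}, and to keep the fraction $r$ of examples with the best scores. \citet{ayed} call these methods score-based pruning algorithms (\SBPA), and call an algorithm \emph{valid} when the excess risk of the model trained on its output tends to zero as the dataset grows.

This paper is about their general No-Free-Lunch result \citep[Theorem~3]{ayed}. Under a minimal condition on the model, it says that every \SBPA\ with a regular score fails to be valid, for small $r$, on some data distribution. We give a simpler proof. We are not aware of any earlier proof besides the original one; other related results are reviewed in Section~\ref{sec:related}.

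\subsection{Connection to the Original Proof}

The hard distribution of \citet{ayed} has two clusters: a light one that the score prefers, and a heavy one that determines the risk. We keep this idea of theirs, and replace both the way the clusters are chosen and their analysis.

The original analysis first proves that the pruned sample converges weakly, using two Glivenko--Cantelli theorems and Urysohn's lemma (their Proposition~3). It also proves that empirical minimizers approach the minimizers of the limiting risk, and deduces a necessary condition for validity (their Lemma~1, Proposition~2 and Corollary~2). Six further steps then produce a distribution that violates this condition (their Appendix~A.6).

Much of this work arises because sets of minimizers can jump when the objective is perturbed. Minimum \emph{values} are Lipschitz in the objective, and both the hypothesis and the conclusion of the theorem can be expressed through them. The limiting law is not needed either. If every score in the light cluster is better than every score in the heavy one, then for small $r$ the pruned sample lies entirely in the light cluster, and its distribution inside that cluster is irrelevant.

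\subsection{Contributions}

\begin{itemize}
\item We give a short, self-contained proof of the No-Free-Lunch theorem, for regression and classification at once (Theorem~\ref{thm:main}). The whole argument is in Appendices~\ref{app:lemma} and~\ref{app:main}.
\item The same proof covers discontinuous scores, and gives a threshold $r_0$ and a lower bound on the excess risk that do not depend on the score. One distribution serves for all $r\le r_0$. This is what the original statement asserts, although its written proof lets the distribution depend on $r$.
\item As a separate application of the method, we show that $r_0$ can be any number in $(0,1)$ (Theorem~\ref{thm:all}).
\end{itemize}

\section{Learning from a pruned sample}\label{sec:setup}

\subsection{Setup}

We work in the framework of \citet{ayed}, with the hyper-parameter $\theta$ fixed and omitted. The input space $\mathcal X$, the output space $\mathcal Y$ and the parameter space $\W$ are compact subsets of Euclidean spaces. The model $y_{out}:\mathcal X\times\W\to\mathcal Y$ and the loss $\ell:\mathcal Y\times\mathcal Y\to\mathbb R$ are continuous. Each example $z=(x,y)$ in $\D=\mathcal X\times\mathcal Y$ defines a function on $\W$,
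\[
f_z(w)=\ell\big(y_{out}(x;w),y\big).
\]
A \emph{generating process} is a probability distribution $\mu$ on $\D$. Its risk is the continuous function $\loss(w)=\mathbb E_{Z\sim\mu}f_Z(w)$. The set $\Proc$ of allowed processes, and a finite reference measure $\lambda$ on $\D$, depend on the task.
\begin{itemize}
\item \emph{Regression.} $\Proc$ consists of the processes whose input and output both have Lebesgue densities, and $\lambda$ is the Lebesgue measure on $\D$.
\item \emph{Classification.} $\Proc$ consists of the processes whose input has a Lebesgue density and whose output belongs to a given set of $K$ labels. Here $\lambda$ is the Lebesgue measure on $\mathcal X$ times the counting measure on the labels.
\end{itemize}
We only use the fact that $\Proc$ contains every distribution having a density with respect to $\lambda$.

\paragraph{Notation.} We write $\|u\|=\max_{w\in\W}|u(w)|$ and $\min u=\min_{w\in\W}u(w)$. Since $(z,w)\mapsto f_z(w)$ is uniformly continuous, $z\mapsto f_z$ is continuous for the norm $\|\cdot\|$. If $\lambda(V)>0$, then $\mu_V=\lambda(\cdot\cap V)/\lambda(V)$ is the uniform distribution on $V$. The support of $\lambda$ is the set of points all of whose neighborhoods have positive measure.

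\subsection{\emph{Validity} and \emph{Discrepancy}}

A pruning algorithm $\A$ receives $n$ independent examples drawn from $\mu$ and a compression level $r$, and keeps $\lfloor rn\rfloor$ of the examples. We always take $n\ge 1/r$. The pruned loss $\ploss$ is the average of $f_z$ over the kept examples. Training returns an arbitrary minimizer $w_n^{\A,r}$ of $\ploss$, whose excess risk is
\[
\gap=\loss(w_n^{\A,r})-\min\loss .
\]

\begin{definition}[Validity]
The algorithm $\A$ is valid at level $r$ for the process $\mu$ if $\gap\to0$ almost surely as $n\to\infty$.
\end{definition}

To bound the gap from below, we borrow a quantity that \citet{agarwal} introduced for lower bounds in stochastic convex optimization.

\begin{definition}[Discrepancy]
For continuous functions $u,v:\W\to\mathbb R$, let
\[
\Delta(u,v)=\min(u+v)-\min u-\min v .
\]
\end{definition}

The properties we need follow at once from the definition.

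\begin{lemma}[Properties of the discrepancy]\label{lem:disc}
Let $u,v,u',v'$ be continuous functions on $\W$.
\begin{enumerate}
\item[(a)] $\Delta(u,v)\ge0$, with equality if and only if $u$ and $v$ have a common minimizer.
\item[(b)] If $w$ minimizes $u$, then $v(w)-\min v\ge\Delta(u,v)$.
\item[(c)] $|\Delta(u,v)-\Delta(u',v')|\le2\|u-u'\|+2\|v-v'\|$.
\end{enumerate}
\end{lemma}

In particular, $\gap\ge\Delta(\ploss,\loss)$ for every sample and every choice of minimizer.

\section{Score-based algorithms and the No-Free-Lunch theorem}\label{sec:nfl}

\subsection{Score-based algorithms}

As in \citet{ayed}, low scores are preferred.

\begin{definition}[\SBPA]
The \SBPA\ with score function $g:\D\to\mathbb R$ keeps the examples whose score is at most the $\lfloor rn\rfloor$-th smallest score in the sample.
\end{definition}

\begin{definition}[Diffuse score function]
A score function $g$ is diffuse if it is Borel measurable and $\lambda(\{g=c\})=0$ for all $c\in\mathbb R$.
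\end{definition}

The \emph{adapted} scores of \citet{ayed} are the diffuse scores that are also continuous. If $g$ is diffuse and $\mu$ has a density with respect to $\lambda$, the sample scores are almost surely distinct, so exactly $\lfloor rn\rfloor$ examples are kept.

\subsection{Main result}

\begin{thm}[No Free Lunch]\label{thm:main}
Let $\A$ be a \SBPA\ with a diffuse score function. Suppose that two examples $z_1,z_2$ in the support\footnote{The original proof takes the support of $\lambda$ to be all of $\D$. The statement is false if examples outside the support are allowed; see Section~\ref{sec:support}.} of $\lambda$ satisfy
\begin{equation}\tag{H1}\label{H1}
\argmin_{w\in\W}f_{z_1}(w)\;\cap\;\argmin_{w\in\W}f_{z_2}(w)=\emptyset .
\end{equation}
Then there exist $r_0\in(0,1)$, not depending on the score, and $\mu\in\Proc$ such that almost surely, for all large enough $n$,
\begin{equation}\label{eq:main}
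\gap\;\ge\;\tfrac12\,\Delta(f_{z_1},f_{z_2})\;>\;0\qquad\text{for all } r\in[1/n,r_0].
\end{equation}
In particular, for this process, $\A$ is not valid at any level $r\le r_0$.
\end{thm}

The idea is to take small neighborhoods of $z_1$ and $z_2$ and compare their median scores. Say that of $z_1$ has the lower median. Then all scores in its lower half are below all scores in the upper half of the other neighborhood. We put a small mass on the former half and the remaining mass on the latter. For small $r$, only examples near $z_1$ are kept. Thus $\ploss$ is uniformly close to $f_{z_1}$ while $\loss$ is uniformly close to $f_{z_2}$, and Lemma~\ref{lem:disc} gives \eqref{eq:main}.

\section{Beyond the high compression regime}\label{sec:all}

The threshold $r_0$ given by Theorem~\ref{thm:main} may be small. By choosing the masses of the two clusters more carefully, we can make the algorithm fail even when it discards only one percent of the data.

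\begin{thm}[Arbitrary threshold]\label{thm:all}
Under the assumptions of Theorem~\ref{thm:main}, for every $r_0\in(0,1)$ there exist $\mu\in\Proc$ and $c>0$ such that, for every $r\in(0,r_0]$,
\[
\liminf_{n\to\infty}\gap\ge c\quad\text{almost surely.}
\]
\end{thm}

Consider the mixtures $sf_{z_1}+(1-s)f_{z_2}$. As $s$ increases, there is a first weight at which a minimizer of $f_{z_1}$ becomes optimal for the mixture. We give the preferred cluster a mass just below this weight, and pruning pushes its share across it. The proof is in Appendix~\ref{app:all}.

\section{Related work}\label{sec:related}

\subsection{Score-based methods}

\citet{sorscher} showed that pruning with a good score can improve on power-law scaling in the dataset size. On the other hand, \citet{guo} observed that random selection is hard to beat when few examples are kept, and \citet{zheng} traced the weakness of scores in that regime to poor coverage of the distribution. \citet{kolossov} identify statistical models in which selection improves on training with the full sample. Such positive results concern particular distributions and are compatible with Theorem~\ref{thm:main}. The framework, hypothesis \eqref{H1} and the non-validity statement studied here are due to \citet{ayed}.

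\subsection{Other lower bounds}

\citet{bai} compute the excess risk of selection by a symmetric score, relative to greedy coverage, in a model with equal latent modes. \citet{inane} prove a lower bound for arbitrary selectors and learners, on classification problems constructed for each sample size. Theorem~\ref{thm:main} differs from both in that the model and loss are given in advance and are arbitrary subject to \eqref{H1}. In optimization, \citet{agarwal} use the discrepancy to show that no point nearly minimizes two well-separated objectives. Our use of it is the same in spirit, with the pruned loss and the risk as the two objectives.

\section{Discussion and Limitations}\label{sec:discussion}

\subsection{Finite samples}

The proof of Theorem~\ref{thm:main} shows that \eqref{eq:main} holds as soon as a $\mathrm{Binomial}(n,2r_0)$ count is at least $r_0n$. By Chebyshev's inequality, this has probability at least $1-2/(r_0n)$. The bound therefore applies at finite $n$, and also when $rn$ stays bounded. These are the two cases left aside in \citet[Section~7.1]{ayed}.

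\subsection{The support condition}\label{sec:support}

\citet[Appendix~A.6]{ayed} rely on the property that members of $\Proc$ can put mass arbitrarily close to one on any ball of $\D$. This forces $\lambda$ to have full support, in which case Theorem~\ref{thm:main} applies to any pair satisfying \eqref{H1}. We state the condition explicitly because it cannot be dropped. Take the squared loss and $\mathcal Y=[0,1]$.
\begin{itemize}
\item \emph{Inputs outside the support.} Let $\mathcal X=[0,1]\cup C$, where $C\subset[2,3]$ is the translated middle-thirds Cantor set. Let $\W=[0,1]$ and $y_{out}(x;w)=w\mathbf 1_C(x)$. Then $\mathcal X$ has no isolated point and \eqref{H1} holds for $(2,0)$ and $(2,1)$, but $\loss$ is constant for every $\mu\in\Proc$.
\item \emph{Outputs that are not labels.} Let the labels be $0$ and $1/2$, with $\W=[1/2,1]$ and $y_{out}(x;w)=w$. Then \eqref{H1} holds for the outputs $0$ and $1$, but training always returns the optimal parameter $1/2$.
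\end{itemize}

\subsection{Other sets of generating processes}

\citet{ayed} remark that their argument, in which $\mu$ depends on $r$, works for any convex set of processes with the concentration property above. So does ours. In the notation of Appendix~\ref{app:main}, the sets $V_1,V_2$ are open when $g$ is adapted. Fix $r\le r_0$ and $\eta\in(0,1/2)$, choose allowed processes with $\pi_i(V_i)>1-\eta$, and let $\mu=p\pi_1+(1-p)\pi_2$. Since $\mu(V_1)>r_0$, almost surely for large $n$ no example of $V_2$ is kept, and at most $\eta n$ examples lie outside $V_1\cup V_2$. With $M=\max_z\|f_z\|$, the bounds \eqref{eq:risk} and \eqref{eq:pruned} increase by at most $2M\eta$ and $4M\eta/r$ respectively. For small $\eta$, the gap is thus eventually at least $\delta/4$.

\subsection{Scope of the results}

In general, no single process makes the algorithm fail at all $r<1$, so $\mu$ must depend on $r_0$ in Theorem~\ref{thm:all}. Indeed, if $\W$ is finite, the law of large numbers gives $\limsup_n\|\ploss-\loss\|\le2M(1-r)$, hence $\limsup_n\gap\le4M(1-r)$. The gap takes values in a fixed finite set, so it is eventually zero when $r$ is close enough to $1$.

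As in the original theorem, the score is fixed before the distribution is chosen. Scores refitted to each distribution are not covered. We also do not revisit Theorems~1 and~2 of \citet{ayed}, which are separate results on binary classification with a given distribution and universal approximators.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:disc}}\label{app:lemma}

\begin{proof}
The number $\Delta(u,v)$ is the minimum of the sum of the two non-negative functions $u-\min u$ and $v-\min v$. This minimum is attained, which gives (a). Evaluating the sum at a minimizer of $u$ gives (b). For (c), apply $|\min h-\min h'|\le\|h-h'\|$ to each of the three terms defining $\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Theorem~\ref{thm:main}.}
\emph{Let $\A$ be a \SBPA\ with a diffuse score $g$, and let $z_1,z_2$ in the support of $\lambda$ satisfy \eqref{H1}. There exist $r_0\in(0,1)$, not depending on $g$, and $\mu\in\Proc$ such that almost surely, for all large enough $n$, we have $\gap\ge\frac12\Delta(f_{z_1},f_{z_2})>0$ for all $r\in[1/n,r_0]$.}

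\begin{proof}
Write $f_i=f_{z_i}$ and $\delta=\Delta(f_1,f_2)$. By \eqref{H1} and Lemma~\ref{lem:disc}(a), $\delta>0$. Let $\varepsilon=\delta/12$, choose $p\in(0,1)$ with $p\|f_1-f_2\|\le\varepsilon$, and let $r_0=p/2$.

\medskip\noindent\textbf{The process.}
The set $U_i=\{z\in\D:\|f_z-f_i\|<\varepsilon\}$ is an open neighborhood of $z_i$, so $\lambda(U_i)>0$. Let $m_i$ be a median of $g$ under $\mu_{U_i}$. Everything so far is symmetric in the two indices, so we may assume $m_1\le m_2$. Put
\[
V_1=U_1\cap\{g<m_1\},\qquad V_2=U_2\cap\{g>m_2\}.
\]
Since $g$ is diffuse, $\lambda(V_i)=\lambda(U_i)/2>0$. Hence $\mu=p\,\mu_{V_1}+(1-p)\,\mu_{V_2}$ belongs to $\Proc$. Its risk is within $\varepsilon$ of $pf_1+(1-p)f_2$, so
\begin{equation}\label{eq:risk}
\|\loss-f_2\|\le\varepsilon+p\|f_1-f_2\|\le2\varepsilon .
\end{equation}

\noindent\textbf{The gap.}
Almost surely, all examples lie in $V_1\cup V_2$ and, by the strong law of large numbers, at least $r_0n=pn/2$ of the first $n$ lie in $V_1$ for all large $n$. Every score in $V_1$ is smaller than every score in $V_2$. For such $n$ and any $r\in[1/n,r_0]$, all kept examples therefore lie in $V_1$, and averaging over them gives
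\begin{equation}\label{eq:pruned}
\|\ploss-f_1\|\le\varepsilon .
\end{equation}
By parts (b) and (c) of Lemma~\ref{lem:disc},
\[
\gap\;\ge\;\Delta(\ploss,\loss)\;\ge\;\delta-2\varepsilon-4\varepsilon\;=\;\delta/2. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}

\textbf{Theorem~\ref{thm:all}.}
\emph{Under the same assumptions, for every $r_0\in(0,1)$ there exist $\mu\in\Proc$ and $c>0$ such that, for every $r\in(0,r_0]$, $\liminf_n\gap\ge c$ almost surely.}

\begin{proof}
The construction of $V_1,V_2$ in Appendix~\ref{app:main} works for every $\varepsilon>0$, possibly after exchanging the indices. One of the two orders works for arbitrarily small $\varepsilon$, and we fix that order. For $s\in[0,1]$, let $h_s=sf_1+(1-s)f_2$.

\medskip\noindent\textbf{The weight.}
By Lemma~\ref{lem:disc}, the set $\{s\in[0,1]:\Delta(f_1,h_s)=0\}$ is closed, contains $1$, and does not contain $0$. Let $s_*>0$ be its least element. Choose $p\in(r_0s_*,s_*)$ and let $I=[\min(1,p/r_0),1]$.

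Every $q\in I$ satisfies $q=1$ or $q>s_*$, so $h_q=af_1+(1-a)h_{s_*}$ for some $a\in(0,1]$. As $f_1$ and $h_{s_*}$ have a common minimizer, $\min h_q=a\min f_1+(1-a)\min h_{s_*}$. Thus every minimizer of $h_q$ minimizes $f_1$. Since $p<s_*$, no minimizer of $f_1$ minimizes $h_p$. Therefore $\Delta(h_q,h_p)>0$ for all $q\in I$, and by continuity
\[
c=\tfrac12\min_{q\in I}\Delta(h_q,h_p)>0 .
\]

\noindent\textbf{The gap.}
Construct $V_1,V_2$ in the fixed order with some $\varepsilon\le c/4$, and let $\mu=p\,\mu_{V_1}+(1-p)\,\mu_{V_2}$. Then $\|\loss-h_p\|\le\varepsilon$. Fix $r\le r_0$, and let $N_n$ be the number of the first $n$ examples that lie in $V_1$. Almost surely the scores are distinct, and the proportion of kept examples lying in $V_1$ is
\[
q_n=\min\big(1,N_n/\lfloor rn\rfloor\big)\;\longrightarrow\;\min(1,p/r)\in I .
\]
The other kept examples lie in $V_2$, so $\|\ploss-h_{q_n}\|\le\varepsilon$. Lemma~\ref{lem:disc} now gives
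\[
\liminf_{n}\gap\;\ge\;\lim_n\Delta(h_{q_n},h_p)-4\varepsilon\;\ge\;2c-c\;=\;c. \qedhere
\]
\end{proof}

\end{document}
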